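# Computability of Capacity in Interference Networks with Receiver Side Information

Claude

*Autonomous unpublished manuscript*

## Fully Connected and Single-Demand Topologies

***Abstract:*** The topology of a single-hop network specifies which messages each transmitter holds, which transmitters each receiver hears, and which messages each receiver demands or already knows. We ask which topologies have a capacity region that can be computed for every discrete memoryless channel. Three combinatorial conditions define the *simple* topologies, for which we derive a computable single-letter capacity region. We prove the converse for fully connected networks with arbitrary demands, and for arbitrarily connected networks in which each receiver demands one message. Both classes allow arbitrary transmitter message sets and receiver side information. Within them, no algorithm can approximate the capacity regions of any non-simple topology. This converse rests on an undecidability theorem of Bowen, Chapman, Lubotzky and Vidick. It also covers the physically degraded interference channel and the cognitive radio channel with a more capable primary receiver. Partially connected networks with several demands at one receiver are not classified.

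***Index Terms:*** *Interference Networks; Receiver Side Information; Partial Connectivity; Cognitive Radio Channels; Computability.*

# I. INTRODUCTION

Shannon's capacity formula can be evaluated to any precision from the transition probabilities of the channel. Network information theory has long sought formulas of the same kind for many users. Farsani [1] proposed a systematic search over all single-hop networks. Its building blocks are the multiple access channel, the Broadcast Channel (BC), the Classical Interference Channel (CIC) and the Cognitive Radio Channel (CRC).

His results show that a small change of topology can matter greatly. He found the capacity region of the CRC when the cognitive receiver knows the primary message. When the primary receiver knows the cognitive message instead, the problem stayed open. He also left open the CRC with a more capable primary receiver, and he suggested solving multi-receiver BCs with nested side information as a route to outer bounds. We show that none of these three problems has a computable answer, and we locate the boundary between the solvable and the unsolvable topologies in two large classes.

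## ➢ Previous Works

Networks in which all receivers decode everything were treated by Han [4]. Superposition coding is optimal for the two-receiver BC with degraded message sets [5], for its version with side information [6], and for the corresponding CRCs [7], [1, Th. III.9]. Our capacity theorem builds on these proofs.

Standard inner bounds are known to be loose for the CIC [8], for a three-receiver BC [9] and for the two-receiver BC [10]. Salek and Smith [11] describe the BC region using unbounded auxiliary alphabets, and leave effective bounds open. Li [12] and Kühne and Yashfe [13] prove undecidability results for network coding and entropy inequalities, with no fixed bound on the number of variables. Wydaeghe [14] constructs a Gaussian relay network with uncomputable capacity. Here the topology is fixed and has one hop, and only the channel varies.

Several of our tools are borrowed. Undecidability comes from [2], [3]. Encoding group relations by entropies is in the spirit of [12], [13]. We also use random pinning [15], the Poisson-clock argument for submodular functions [16], and a collision estimate of the kind used in [17].

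## ➢ Our Contribution

Theorem III.1 gives the capacity region of every simple topology. Theorem III.2 shows that a fully connected or single-demand topology has a computable region only if it is simple.

The idea of the converse is that a long code can contain permutations of its time indices, and entropies can test relations among these permutations. The difficulty is that a small topology measures very few entropies. We develop three ways to compress the tests and show that each non-simple topology in our classes admits one of them. The third is needed only under partial connectivity, for a message that the interfered receiver does not hear at all.

# II. PRELIMINARIES AND NETWORK MODEL

## II.A) Preliminaries

Logarithms are binary. For a binary vector $X$, we write $X^{[\theta]}$ for the result of keeping each bit independently with probability $\theta$ and erasing the others. Erasure patterns and random matrices are known to the observer, and all entropies are implicitly conditioned on them.

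We use the Csiszár–Körner identity [19] in the form

$$H(Y^n)-H(Z^n)=\sum_t\big[H(Y_t|V_t)-H(Z_t|V_t)\big],\qquad V_t=(Y^{t-1},Z_{t+1}^n).\tag{II~1}$$

If $O=(X^{[\theta]},X'^{[\phi]},\dots)$ and $F=H(O)$, differentiation gives

$$\begin{aligned}(1-\theta)F_\theta&=\textstyle\sum_iH(X_i|O),\\ -(1-\theta)^2F_{\theta\theta}&=\textstyle\sum_{i\ne i'}I(X_i;X_{i'}|O),\\ -(1-\theta)(1-\phi)F_{\theta\phi}&=\textstyle\sum_{i,i'}I(X_i;X'_{i'}|O).\end{aligned}\tag{II~2}$$

So $F$ is concave in each density. For $\alpha\in\mathbb F_2^k$ and a linear map $\Lambda$,

$$H(\Lambda\alpha)\ge\operatorname{rank}\Lambda-(k-H(\alpha)).\tag{II~3}$$

Shearer's inequality states that $qH(X)\le\sum_EH(X_E)$ if each coordinate lies in at least $q$ of the sets $E$. We also use Marton's coupling [18]. If $S\in\mathbb F_2^N$ and $H(S|Z)\ge(1-\eta)N$, then $S$ can be coupled, at expected Hamming distance at most $\sqrt\eta N$, with a uniform vector independent of $Z$.

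An *$h$-bit hash* of a sequence $V^n$ of binary vectors is $Y_t=G_tV_t$, where the $G_t$ are independent uniform binary matrices with $h$ rows.

***Lemma II.1)*** *Let $V'_t$ be a function of $V_t$ with at most $2^{h/\rho}$ values, where $\rho\le1$. Then $H(Y^n|U)\ge\rho H(V'^n|U)-n$. If each $V_t$ contains $h$ fresh uniform bits, then $Y^n$ has entropy at least $(h-1)n$ given the other bits.*

*Proof of Lemma II.1)* Distinct vectors collide with probability $2^{-h}$. For one letter, Jensen's inequality and $P(V)\le P(V')$ give

$$H(Y)\ge-\mathbb E\log\big(P(V')+2^{-h}\big)\ge-\rho\,\mathbb E\log\big(P(V')+2^{-h/\rho}\big)-(1-\rho).$$

The numbers $P(v')+2^{-h/\rho}$ sum to at most 2, so the right side is at least $\rho H(V')-1$. For $n$ letters, apply (II~1) to the bracket in $(1-\rho)H(Y^n)+\rho[H(Y^n)-H(V'^n)]$. The last claim holds because a uniform square matrix has expected kernel size at most 2. ■

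The following result is [2, Ths. 7.3 and 7.4], whose proof is completed in [3]. We have replaced the challenges of a subgroup test by their conjunction.

***Theorem II.1)*** **[2, 3]** *From a Turing machine one can compute a finite set $\mathcal W$ of words in a finitely generated free group, a family $\mathcal A$ of subsets of $\mathcal W$, and a rational $\lambda>0$, as follows. In an action of the group on a finite set, say that a point passes if the set of words of $\mathcal W$ fixing it belongs to $\mathcal A$. If the machine halts, all points pass in some action. Otherwise, a fraction at least $\lambda$ fails in every action.*

## II.B) Interference Networks with Side Information

A *topology* has a finite message set $\mathbb M$. Each transmitter holds some messages, and each receiver hears some transmitters. Let $\mathbb A_j$ be the set of messages *audible* at receiver $j$, that is, held by a transmitter it hears. The receiver demands a nonempty set $\mathbb D_j\subseteq\mathbb A_j$ and knows a disjoint set $\mathbb K_j\subseteq\mathbb A_j$. The remaining audible messages,

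$$\mathbb N_j=\mathbb A_j\setminus(\mathbb D_j\cup\mathbb K_j),$$

*interfere* at $j$. Every message is demanded somewhere.

A *channel* of the topology is a memoryless law on finite alphabets in which $Y_j$ depends only on the inputs that $j$ hears. Messages are independent and uniform, there is no feedback, and capacity refers to vanishing average error. We write $R_\Omega=\sum_{x\in\Omega}R_x$, and $M_{-x}$ for all messages except $x$.

A topology is *fully connected* if every receiver hears every transmitter. It is *single-demand* if every $\mathbb D_j$ is a singleton. It is *computable* if an algorithm approximates its capacity region to any requested precision for every rational channel.

***Reduction.*** Join two holders of a message if some receiver hears both. Replace the message by independent messages of the same rate, one for each connected component. Each transmitter and each receiver meets at most one component, so no receiver's error probability changes. Then delete the components that nobody demands, by fixing values that minimize the sum of the error probabilities. The original region is the section of the new region on which components of a common message have equal rates. From now on, all sets refer to this reduced topology.

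# III. SOLVABLE AND UNSOLVABLE STRUCTURES

## III.A) Main Results

***Definition III.1:*** *A topology is simple if the following hold whenever $\mathbb N_j\neq\emptyset$.*

- **(S1)** *Exactly one receiver, $s_j$, demands messages of $\mathbb N_j$.*
- **(S2)** *A transmitter holding a message of $\mathbb N_j$ holds all of $\mathbb A_j\cup\mathbb A_{s_j}$.*
- **(S3)** *No $j'\neq j$ has both $\mathbb N_{j'}\cap\mathbb A_j\ne\emptyset$ and $\mathbb N_j\cap\mathbb A_{j'}\neq\emptyset$.*

In a fully connected network, this says that at most one receiver suffers interference. The interfering messages must be wanted by a single receiver and held only by transmitters that hold everything. With partial connectivity, any number of receivers may suffer interference.

Put $\mathbb B_j=\mathbb A_j\setminus\mathbb N_j$.

***Theorem III.1)*** *Every simple topology is computable. Its capacity region is the closure of the set of rates satisfying, for all $j$ and all $\Omega\subseteq\mathbb D_j$,*

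$$R_\Omega\le I(U_\Omega;Y_j|U_{\mathbb M\setminus\Omega},Q)\qquad\text{if }\mathbb N_j=\emptyset,\tag{III~1}$$

$$R_\Omega+\big[R_{\mathbb N_j}-I(U_{\mathbb N_j};Y_{s_j}|V_j,U_{\mathbb B_j},Q)\big]^+\le I(U_\Omega,V_j;Y_j|U_{\mathbb B_j\setminus\Omega},Q)\quad\text{otherwise}.\tag{III~2}$$

*Here the $U_x$, $x\in\mathbb M$, are independent given $Q$. Each input is a function of $Q$ and the $U_x$ of the messages held by its transmitter. Each $V_j$ is a random function of $(U_{\mathbb A_j},Q)$.*

***Theorem III.2)*** *Fix a non-simple topology that is fully connected or single-demand. From a Turing machine one can compute a rational channel of this topology and an integer rate tuple $\mathbf R$ such that:*

1. *if the machine halts, $\mathbf R$ is in the capacity region;*
2. *otherwise, $(\mathbf R-\mathbf 1)^+$ is not.*

*Hence a fully connected or single-demand topology is computable if and only if it is simple.*

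*Proof of Theorem III.1)* By (S2), $\mathbb A_j=\mathbb A_{s_j}$. If $j'\ne j$ and $\mathbb N_{j'}$ meets $\mathbb A_j$, then (S2) and (S3) give $\mathbb A_{j'}\subseteq\mathbb B_j$. Thus the sets $\mathbb N_j$ are disjoint, and the receivers $s_j$ are distinct and free of interference.

*Converse.* Take $U_x=M_x$, a uniform time index $Q$, and $V_j=(Y_{s_j}^{Q-1},Y_{j,Q+1}^n)$. Fano's inequality directly gives (III~1), and also (III~2) without the bracket. Moreover, up to $o(n)$,

$$n(R_\Omega+R_{\mathbb N_j})\le H(Y_j^n|M_{\mathbb B_j\setminus\Omega})+\big[H(Y_{s_j}^n|M_{\mathbb B_j})-H(Y_j^n|M_{\mathbb B_j})\big]-H(Y_{s_j}^n|M_{\mathbb A_j}).$$

Subadditivity, (II~1) and memorylessness now give the rest of (III~2).

*Achievability.* Fix a typical $Q^n$. Give an independent codebook to each message that interferes nowhere. Treat the interfered receivers in increasing order of $|\mathbb A_j|$. Divide the values of $M_{\mathbb N_j}$ into equal bins, with the bracket in (III~2) as the rate of the bin index. For each value of $M_{\mathbb B_j}$ and each bin, draw a cloud center $V_j^n$ given $U^n_{\mathbb B_j}$. Draw a satellite $U^n_{\mathbb N_j}$ for each member of the bin. By (S2), every transmitter can form its input.

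All receivers use joint typicality, and an interfered receiver also decodes its bin. Consider a hypothesis that is wrong exactly on $\Omega$. With one exception, it has fresh codewords for a superset of $\Omega$, and at an interfered receiver a fresh cloud center. Enlarging the fresh set only increases the relevant mutual information. So (III~1), (III~2) and the packing lemma [19] exclude this hypothesis after an arbitrarily small decrease of the rates. The exception is a wrong satellite of the true cloud center at $s_j$, which is excluded by the bin size.

*Computability.* Each $V_j$ matters only through its joint law with the inputs heard by $j$ and $s_j$, given $(U_{\mathbb B_j},Q)$. The support lemma therefore bounds its alphabet. All terms are then combinations of entropies $H(B|U_\Gamma,Q)$ with $B$ on a bounded alphabet.

Replace each $U_x$ by a uniform index into a list of $k$ independent samples of it, and adjoin the lists to $Q$. The new conditional law of $B$ is an average over index tuples. Two tuples share an index with probability at most $|\mathbb M|/k$. Hence the expected $\chi^2$-divergence from the old law is $O(1/k)$, and so is the change in entropy. Carathéodory's theorem bounds the alphabet of $Q$, and a finite grid search approximates the region. ■

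The next three subsections prove Theorem III.2.

## III.B) Permutations and Entropy

A *system* consists of finitely many generators, relations $g_3g_2g_1=1$ called *triangles*, and *labels*. A label prescribes "fix" or "swap" for some generators. Each triangle has three distinct generators. The graph joining generators of a common triangle must have no multiple edges, and no 3-cycles other than the triangles.

An *assignment* has $N$ points grouped in pairs, a label for each pair, and a permutation $\pi_g$ of the points for each generator. A *violation* is a failure at one point of a relation, or of a prescription on the pair containing that point. A *solution* has no violations.

***Lemma III.1)*** *From a Turing machine one can compute a system and $\lambda'>0$ such that the system has a solution if the machine halts, and otherwise every assignment has at least $\lambda'N$ violations.*

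*Proof of Lemma III.1)* See the Appendix. ■

Below, constants are computable from the system. A hypothesis with error $o(N)$ means error at most $\eta N$ for a small $\eta$. In a conclusion it means at most $\eta'N$, where $\eta'$ is a computable function tending to zero with $\eta$. These bounds are uniform in $N$ and in the distributions. All the entropy statements allow conditioning on a further variable.

***Lemma III.2)*** *Let $\alpha,\beta\in\mathbb F_2^N$ and $F(\theta,\phi)=H(\alpha^{[\theta]},\beta^{[\phi]})$. Suppose that*

$$\iint_{0\le\phi\le\theta\le1/2}|F-N(\theta+\phi-\theta\phi)|=o(N).$$

*Then there are a random function $U$ of $(\alpha,\beta)$ and a permutation $\pi_U$ with $I(U;\alpha,\beta)=o(N)$ and $H(\beta+\pi_U\alpha|U)=o(N)$.*

*Proof of Lemma III.2)* See the Appendix. ■

A *wire* $w$ is a position in a triangle, and $w^+$ is the cyclically next position. Let $d$ be the number of wires. A *link* $e$ is a set of one or two wires of the same generator.

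An *array* consists of a label for each pair of points and vectors $\alpha_w,\beta_w\in\mathbb F_2^N$. On a pair whose label prescribes the generator of $w$, the bits of $\beta_w$ must be those of $\alpha_w$, fixed or swapped accordingly. Put

$$\alpha_e=\sum_{w\in e}\alpha_w,\qquad\beta_e=\sum_{w\in e}\beta_w,\qquad D_w=\beta_w+\alpha_{w^+},\qquad D_\Delta=(D_w)_{w\in\Delta}.$$

A solution gives an *honest* array, in which $\alpha$ is uniform and $\beta_w=\pi_g\alpha_w$ for each wire $w$ of $g$. The bits of $D_\Delta$ then fall into independent triples with sum zero.

Given $D_\Delta$, the vector $\beta_w$ determines $\alpha_{w^+}$. Going around the triangle, we obtain for every random array and every $w\in\Delta$

$$H(D_\Delta)+H(\beta_w)+\sum_{w'\in\Delta}H(\beta_{w'}|\alpha_{w'})\ge3N-(dN-H(\alpha)).\tag{III~3}$$

***Lemma III.3)*** *If the machine does not halt, no random array with label entropy $o(N)$ satisfies all of the following up to $o(N)$, for every $w$, $\Delta$ and $e$:*

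$$H(\alpha)\ge dN,\quad H(\alpha_w,\beta_w)\le N,\quad H(D_\Delta)\le2N,\quad H(\alpha_e^{[1/2]},\beta_e^{[1/2]})\le\tfrac34N.$$

*Proof of Lemma III.3)* The first three conditions and (III~3) give $H(\alpha_w|\beta_w)=o(N)$. Hence $H(\beta)\ge dN-o(N)$.

For a link $e$, form $F$ from $(\alpha_e,\beta_e)$. The function $F-N(\theta+\phi-\theta\phi)$ is separately concave. It is at least $-o(N)$ at the corners of the unit square and at most $o(N)$ at its center. A nonnegative concave function is at most twice its midpoint value, so this function is uniformly $o(N)$. Lemma III.2 gives permutations $\pi_e$. Condition on all the resulting variables $U$ and on the labels, at a cost of $o(N)$.

Any $r$ nonzero rows of a sum of two permutation matrices have rank at least $r/2$, since they are the edges of paths and cycles. We combine this with (II~3) three times.

- For $e=\{w,w'\}$, the vector $(\pi_e+\pi_w)\alpha_w+(\pi_e+\pi_{w'})\alpha_{w'}$ has entropy $o(N)$. So $\pi_w$ and $\pi_{w'}$ differ at $o(N)$ points in expectation.
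- Substituting $\pi_w\alpha_w$ for $\beta_w$ turns $D_\Delta$ into a linear map of rank $2N+\operatorname{rank}(I+\pi_{w_3}\pi_{w_2}\pi_{w_1})$. So the relation fails at $o(N)$ points.
- On prescribed pairs, the sum of $\pi_w\alpha_w$ and its prescribed value has entropy $o(N)$. So the prescriptions fail at $o(N)$ points.

Choosing one wire for each generator gives an assignment that contradicts Lemma III.1. ■

## III.C) Three Compressed Tests

### III.C.1) The Erasure Test

***Lemma III.4)*** *One can compute $\omega,\gamma>0$ and a rational memoryless channel, acting on the pairs of points of an array, whose output $W$ has the following properties. An honest array has $H(W)\le\omega N$. If the machine does not halt, every random array with fixed labels satisfies*

$$H(W)+\tfrac12\big(2dN-H(\alpha)-H(\beta)\big)\ge(\omega+\gamma)N.$$

*Proof of Lemma III.4)* See the Appendix. ■

In all tests, an input letter contains $L$ pairs of points with one common label. Thus $n$ letters give $N=2Ln$, and the labels have entropy $O(n)=o(N)$ for large $L$. The $L$ corresponding bits in a letter form a *column*. An honest input places $L$ independent honest arrays side by side.

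### III.C.2) The Keyed Test

The data $X$ consists of three arrays $(\alpha,\beta)$, $(\alpha',\beta')$ and $(\alpha'',\beta'')$. Put $A=(\alpha,\alpha',\alpha'')$ and $B=(\beta,\beta',\beta'')$. Each has $a=6dL$ bits per letter.

Form a list $Z_1,\dots,Z_k$. For each of the three arrays, it contains every $(\alpha_w,\beta_w)$ twice and every $D_\Delta$ once. It also contains, with coordinatewise products,

$$Z_e=(\alpha'_e,\ \alpha''_e+\alpha'_e\alpha_e,\ \beta'_e,\ \beta''_e+\beta'_e\beta_e)\qquad\text{for each link }e.$$

Let $\omega'N$ be the honest value of $\sum_iH(Z_i)$.

Choose a large integer $\ell$, and then a large multiple $q$ of $\ell$. Put

$$\sigma=q^{2\cdot3^k},\qquad n_i=q^{3^k+3^i},\qquad\epsilon_i=q^{-3^i-1},\qquad L\in\{\sigma,\sigma^3\},\qquad b=2\omega'L/\ell.$$

A second input $K=(K_1,\dots,K_k)$ supplies, for each column of $Z_i$, a binary $(n_i/\ell)\times n_i$ matrix called its *key*. A letter of $K$ has $O(\sigma^2)$ bits. The output $\hat Z_i$ applies each key to the successive $n_i$-bit blocks of its column. The output $\tilde K$ shows each key of $K_i$ independently with probability $\epsilon_i$. Let $\kappa$ be the mean number of bits that it shows per letter.

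***Lemma III.5)*** *If the machine halts, there are independent blocks $X,K$, with $X$ honest, such that $H(\hat Z|K)\le bn$ and $H(\tilde K)\ge(\kappa-O(\sigma/q^2))n$. Otherwise, for large $\ell$ and $q$, no $(U,X,K)$ satisfies*

$$H(A|U)\ge(a-6b)n,\quad H(\tilde K|X,U)\ge(\kappa-O(\sigma))n,\quad I(X;K,\hat Z|U)\le(b+o(L))n.\tag{III~4}$$

*Proof of Lemma III.5)* The honest columns of $Z_i$ fall into equal pairs or zero-sum triples. Give each such cluster one independent uniform key. The hashed columns then obey the same relations, which bounds $H(\hat Z|K)$. Repeated keys cost $\tilde K$ only $O(\sum_i\epsilon_i^2n_i^2)=O(\sigma/q^2)$ bits per letter.

Now suppose that the machine does not halt. We first show that, for fixed labels and $\delta=3dN-H(A)$,

$$\textstyle\sum_iH(Z_i)+C\delta\ge(\omega'+\gamma')N\tag{III~5}$$

for some constants $C,\gamma'>0$. Consider the quantities

$$\delta,\qquad f_w=H(\alpha_w,\beta_w)-N+\delta,\qquad H(D_\Delta)-2N+\delta+\sum_{w\in\Delta}f_w,\qquad H(Z_e)-2N+\delta.$$

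They are nonnegative. Indeed, $f_w\ge H(\beta_w|\alpha_w)$, inequality (III~3) applies, and the first half of $Z_e$ is a balanced function of $A$. Their sum is $\sum_iH(Z_i)-\omega'N+C\delta$. If it were $o(N)$, all three arrays would satisfy the first three conditions of Lemma III.3. We check the fourth condition for $(\alpha,\beta)$.

Let $S$ and $T$ be the supports of $\alpha'_e$ and $\beta'_e$. Both vectors have nearly full entropy, so both supports have mean size $N/2+o(N)$. Up to entropy $o(N)$, the triple $(S,\alpha_e|_S,\alpha'')$ determines $\beta''$ and $Z_e$, and hence $T$ and $\beta_e|_T$. It leaves at most $N/4+o(N)$ bits in $\beta_e^{[1/2]}$. Since $I(\alpha'';\alpha,\beta,\alpha')=o(N)$,

$$H(\alpha_e|_S,\ \beta_e^{[1/2]}\mid S)\le\tfrac34N+o(N).$$

Also $H(S|\alpha,\beta)\ge N-o(N)$. Marton's coupling replaces $S$ by an independent uniform set at a cost of $o(N)$. This contradicts Lemma III.3 and proves (III~5).

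Assume (III~4), and condition on $U$ throughout. Both $\sigma$ and the size of $K_{<i}$ are $o(\epsilon_in_i^2)$ per letter. By subadditivity, the keys of $K_i$ therefore have average entropy $(1-o(1))n_i^2/\ell$ given $(X,K_{<i})$.

Draw $\ell$ independent copies of $K_i$ from this conditional law, and stack corresponding keys into square matrices. Their average entropy is $(1-o(1))n_i^2$. A square matrix of corank $r$ is specified by a choice of basis rows and $n_i^2-r^2$ further bits. So the mean corank is $o(n_i)$, and the $\ell$ copies of $(K_i,\hat Z_i)$ determine $Z_i$ up to $o(N)$ bits. With $E_i=(K_{<i},\hat Z_{<i})$, conditional independence of the copies gives

$$\ell\,I(X;K_i,\hat Z_i|E_i)\ge H(Z_i|E_i)-o(N)\ge H(Z_i)-I(X;K,\hat Z)-o(N).$$

Summing over $i$ and using (III~5) yields $(\ell+k)bn\ge(\omega'+\gamma')N-6Cbn-o(N)$. Since $bn=\omega'N/\ell$, this is false for $\ell>2(k+6C)\omega'/\gamma'$ and large $q$. ■

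### III.C.3) The Selection Test

Here the input $K$ is one array, with $L=q^4$, together with a vector $E_\Delta\in\mathbb F_2^N$ for each triangle $\Delta=(w_1,w_2,w_3)$. List the following pairs of vectors as $(u_i,v_i)$, $i=1,\dots,k$:

$$(\alpha_e,\beta_e),\qquad(D_{w_1},E_\Delta),\qquad(D_{w_2},E_\Delta+D_{w_3}).$$

For an honest array, $E_\Delta$ can be chosen so that every $v_i$ is a permutation of $u_i$.

Divide each column of $\alpha$ into groups of $q$ bits. The output $K^*$ shows the $q-1$ differences from the first bit of each group. It also shows each bit of every $u_i$ and $v_i$ with probability $q^{-2}$. Let $\kappa^*$ be its mean number of bits per letter.

The data is $X=(X_1,\dots,X_k)$. Each bit of $(u_i,v_i)$ controls $q$ bits of $X_i$, so $X_i$ has $2N'$ bits, where $N'=qN$. Let $S_i$ be the set of positions controlled by a one of $u_i$ or a zero of $v_i$, and put $S=\bigcup S_i$. The output $W^*$ erases each bit of $X_i$ with probability $2^{i-k-1}$. Put $\omega^*=\sum_i(1-4^{i-k-1})$.

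***Lemma III.6)*** *If the machine halts, there are independent blocks $X,K$ with*

$$H(K^*|X)\ge(\kappa^*-O(q))n,\qquad H(X_S|K)\ge kN',\qquad H(W^*)\le\omega^*N'.$$

*Otherwise, for large $q$ and all sufficiently large $n$, no $X,K$ satisfy these inequalities, even with errors $o(N')$ in the last two.*

*Proof of Lemma III.6)* In the honest case, pair the data bits along the permutations and put a fair bit on each pair. Then $S$ selects one bit of each pair, and the last two bounds are equalities. Given the differences, each bit of $u_i$ or $v_i$ is a nonconstant affine form in the first bits of the groups. It shares a variable with $O(q)$ other such forms. So a shown bit is fresh except with probability $O(1/q)$, which gives the first bound.

For the converse, $o$ stands for $o(N')$. Note that $H(K)=o$. Condition on the sizes $|S_i|$, at a cost of $O(\log N)$. The first inequality gives $H(\alpha|X)\ge dN-o(N)$. It also shows that the controlling bits have average entropy $1-o(1)$ given $X$. We may therefore change $o$ positions, on average, to make $|S_i|=N'$.

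Let $O$ be any erased version of $X$, and let $P$ be a union of blocks $X_i$. Each indicator $1_{v\in S}$ is, on average, close in total variation to a fair bit independent of $X$. Hence

$$H(X_{S\cap P}|K,O)\le\sum_{v\in P}H(1_{v\in S}X_v|K,O)\le\tfrac12\sum_{v\in P}H(X_v|O)+o.\tag{III~6}$$

Generate $W^*$ in $k$ phases of length $\ln4$. In phase $i$, reveal each bit of $X_{\le i}$ at Poisson rate $1/2$. By (III~6), the revealed entropy $F$ satisfies $F'\ge iN'-F-o$, with exact equality $F'=iN'-F$ in the honest case. Its excess over the honest value thus shrinks by at most a factor of 4 per phase, up to $o$. So this excess is at most $o$ after every phase.

We prove by induction that $H(X_i|X_{<i})\le N'+o$. The earlier cases imply $H(X_{S_i}|K,X_{<i})\ge N'-o$. Condition on $X_{<i}$ and put $f(\theta)=H(X_i^{[\theta]})$. Let $\Gamma(\theta)$ be the middle term of (III~6) for this block. Then

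$$N'-f-o\le\Gamma\le\tfrac12(1-\theta)f'+o.\tag{III~7}$$

Integration gives $f(\theta)\ge N'(2\theta-\theta^2)-o$, the honest value. The same bound holds for the earlier blocks. The chain rule at the end of phase $i$ now gives $f(1/2)\le3N'/4+o$.

By (III~7), the function $(N'-f)/(1-\theta)^2$ has derivative at most $o$ on $[0,1/2]$, and we have shown that it falls by at most $o$. Therefore

$$f=N'(2\theta-\theta^2)+o,\qquad\int_0^{1/2}|\Gamma-N'(1-\theta)^2|=o.$$

Let $G(\theta,\phi)$ be the entropy, given $K$, revealed at density $\theta$ on $S_i$ and $\phi$ on its complement. Then

$$G(\phi,\phi)=f(\phi)+o,\qquad G_\theta(\phi,\phi)=\Gamma(\phi)/(1-\phi),\qquad G(1,\phi)\ge N'-o.$$

For $\theta\ge\phi$, concavity places $G$ between its chord and its tangent, which gives the hypothesis of Lemma III.2. We obtain a pairing $\tau_i$ of the positions of $X_i$ whose pair sums have conditional entropy $o$. This completes the induction.

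Finally, draw a fresh copy $K'$ from the law of $K$ given $X$. The variables $K$, $K'$ and those supplied by Lemma III.2 carry information $o$ about $X$. Given them and $X_{<i}$, the bits selected by $K'$ still have entropy $N'-o$. So $K'$ selects exactly one member of all but $o$ pairs of $\tau_i$. Thus, for nearly every pair, the two controlling bits have a prescribed sum with probability close to one.

Each controlling bit serves $q$ positions. Conditionally on $X$ and the pairings, Shearer's inequality gives, for the vectors of $K'$,

$$H(u_i,v_i)\le N+o(N),\qquad H(u_i^{[1/2]},v_i^{[1/2]})\le\tfrac34N+o(N).$$

In particular, $H(D_\Delta)\le2N+o(N)$. The pairings are independent of $K'$ given $X$, so its $\alpha$ still has nearly full entropy. This contradicts Lemma III.3. ■

## III.D) Embedding the Tests in a Topology

A *test* gives input signals to some messages. It gives each receiver an output depending on the signals audible there, and each message an integer rate. Unmentioned messages have rate zero, and stated rates are rounded down. One transmitter may be designated. A *pad* is a signal that is uniform in the honest scheme.

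***Lemma III.7)*** *A test on a fully connected or single-demand topology yields a channel and a tuple $\mathbf R$ with the following properties. If the test rates are achievable with each signal encoded from its own messages, then $\mathbf R$ is achievable. If $(\mathbf R-\mathbf 1)^+$ is in the capacity region, there are arbitrarily long signal sequences with*

$$nR_\Omega\le I(M_\Omega;Y_j^n|M_\Gamma)+O(n)\quad\text{for }\Omega\subseteq\mathbb D_j,\ \ \mathbb K_j\subseteq\Gamma\subseteq\mathbb M\setminus\Omega.\tag{III~8}$$

*If the designated transmitter holds $x$ but not $m$, the signal of $x$ has entropy $O(n)$ given $M_{-m}$. The constants depend only on the topology.*

*Proof of Lemma III.7)* In a fully connected network, place each signal at one holder of its message, using the designated transmitter when possible. Then apply Fano's inequality.

In a single-demand network, give every holder a copy of the signal. Give a receiver demanding $x$ an extra noiseless link of $H_0-R_x$ bits from a holder of $x$ that it hears. Erase its entire output whenever two copies that it hears disagree. Let every entry of $\mathbf R$ equal $H_0$. This respects the equal rates required by the reduction, and achievability is immediate.

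At rate $H_0-1$, each receiver is erased on an expected fraction $O(1/H_0)$ of the letters. The holders of each message form a connected graph. So all its copies agree outside a fraction $O(1/H_0)$ of the letters. For large $H_0$, their differences have entropy at most $n$. Fano's inequality gives both conclusions. ■

Hash lengths below are chosen after $q$ and $L$. By Lemma II.1, a sufficiently long hash then bounds, up to $O(n)$, the entropy of any one pad of about its length together with all much shorter contents. Achievability uses independent random codebooks over honest blocks. Each receiver decodes its hashed message last.

### III.D.1) Keys in a Second Message

Suppose $p\in\mathbb N_j$, $m\in\mathbb A_j$, and one of the following holds.

**(a)** A transmitter holds $p$ but not $m$. Designate it. If it lacks a message of $\mathbb D_j$, take that message as $m$ and put $c=m$. Otherwise choose any $c\in\mathbb D_j$.

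**(b)** A receiver $j'$ has $m\in\mathbb N_{j'}$, $p\in\mathbb A_{j'}$ and $\mathbb N_j\cap\mathbb N_{j'}=\emptyset$. If $j$ demands a message of $\mathbb N_{j'}$, take it as $m$ and put $c=m$. Otherwise choose any $c\in\mathbb D_j$. Choose $p$ and $c'\in\mathbb D_{j'}$ symmetrically.

Use the keyed test. If $m\notin\mathbb N_j$, take $L=\sigma$ and $b'=b$. Otherwise take $L=\sigma^3$, and let $b'$ be $b$ plus the length of a key letter. In both cases $b'=b+o(L)$.

| Message | Signal | Block shown to its demanders | Rate |
|---|---|---|---|
| $p$ | $X$ | $A$ | $a$ |
| $m$ | $K$ | $\tilde K$ | $\kappa-O(\sigma/q^2)$ |
| $c$ | an $h$-bit pad | its first $h-b'$ bits | $h-b'-1$ |
| $c'$, if $c'\ne c$ | an $h$-bit pad | the pad | $h-1$ |

A message with two roles receives both signals and the sum of the rates. There are two changes to the outputs:

- At $j$, replace the pad block of $c$ by an $h$-bit hash of $(K,\hat Z)$ and the pads of all messages in $\mathbb B_j$.
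- In case (b), at $j'$, replace the pad block of $c'$ by an equally long hash of $X$ and the pads of all messages in $\mathbb B_{j'}$.

If the machine halts, Lemmas II.1 and III.5 show that these rates are achievable. Conversely, assume (III~8).

First, $X$ has entropy $O(n)$ given $M_{-m}$. In a fully connected network, so does every pad not belonging to $m$. In case (a), this follows from the designation. In case (b), the output length of $j'$ exceeds its total demanded rate by only $O(1)$. Its hash therefore has entropy $O(n)$ given $M_{-m}$.

Second, the corresponding excess at $j$ is $b+o(L)$. Hence $(K,\hat Z)$, and each pad hashed there, have entropy at most $(b+o(L))n$ given $M_{-p}$.

Now apply (III~8) to a demander of $p$ given $M_{-p}$, and to a demander of $m$ given $M_{-m}$. They see blocks of other messages only in a fully connected network, where those blocks have just been bounded. We obtain

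$$H(A|M_{-p})\ge(a-4b)n,\qquad H(\tilde K|M_{-m})\ge(\kappa-O(\sigma))n.$$

If $c=m$, the second bound uses $b=O(\sigma)$. Let $U$ consist of all messages except $p$ and $m$. Then

$$I(X;K,\hat Z|U)\le I(X;M_m|U)+H(K,\hat Z|M_{-p}),\qquad I(X;M_m|U)\le H(X|M_{-m}).$$

So (III~4) holds, and the machine halts.

### III.D.2) Two Receivers Want the Interference

Let distinct receivers $s,s'$ demand $p,p'\in\mathbb N_j$, respectively. Assume either that $p=p'$, or that the two messages have the same holders and unique demanders, with $s$ knowing $p'$ and $s'$ knowing $p$.

The signal is one array, of rate $2dL$. If $p\ne p'$, it encodes the modular sum of the two messages. Receiver $s'$ sees $\beta$, and the other demanders see $\alpha$. Choose $c\in\mathbb D_j$, with an $h$-bit pad $J$ and rate $h-1-2\omega L$. Receiver $j$ sees an $h$-bit hash of $(W,J)$, with $W$ from Lemma III.4. The other demanders of $c$ see $J$.

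Honest arrays achieve these rates. Conversely, let $U$ consist of all messages except $p$ and $p'$. Up to $O(n)$, (III~8) gives

$$H(\alpha,J|U)\ge dN,\qquad H(\beta,J|U)\ge dN,\qquad H(W,J|U)\le\omega N.$$

Subtract the last inequality from the average of the first two. Then $H(J|U)$ cancels. For large $L$, Lemma III.4, conditioned on $U$, $J$ and the labels, shows that the machine halts.

### III.D.3) One Message Interferes at Two Receivers

Let $p\in\mathbb N_j\cap\mathbb N_{j'}$, and assume that no interfering message has two demanders. Let $s$ demand $p$. Choose $c\in\mathbb D_j$ and $c'\in\mathbb D_{j'}$, equal if possible.

Use the keyed test with $L=\sigma^3$ and the corresponding $b'$. The signal of $p$ is $(X,K)$, its rate is $a+\kappa-O(\sigma/q^2)$, and $s$ sees $(A,\tilde K)$. Put

$$\epsilon=\sigma/L,\qquad T=(A^{[1-\epsilon]},B^{[1/q]}),\qquad b''=\lceil a-\epsilon a(1-1/q)\rceil.$$

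Honest data has $H(T)\le b''n$.

Receiver $j$ sees an $h$-bit hash of $(K,\hat Z)$ and the $h$-bit pad of $c$, whose rate is $h-1-b'$. Receiver $j'$ sees an $h'$-bit hash of $T$ and the $h'$-bit pad of $c'$, whose rate is $h'-1-b''$. Other demanders see the pads themselves.

If $c=c'$, equate the two rates and use only the longer pad. Otherwise take $h'\gg h$, and include the pad of $c$ in the hash at $j'$ whenever $s$ demands $c$. In that event $c$ has two demanders, so it interferes nowhere and $j'$ knows it. Honest inputs again achieve the rates.

For the converse, let $J$ consist of the pads seen by $s$. Then (III~8) gives $H(A,\tilde K,J|M_{-p})\ge nR_p-O(n)$ and $H(T,J|M_{-p})\le b''n+O(n)$. Subtract, and condition on $U=(M_{-p},J)$. By concavity in the erasure densities,

$$(\kappa+\epsilon a-O(\sigma/q))n\le H(A,\tilde K)-H(T)\le\epsilon H(A)+H(\tilde K|A)-\tfrac1qH(B|A).$$

It follows that

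$$H(A)\ge(a-O(L/q))n,\qquad H(B|A)=O(\sigma n),\qquad H(\tilde K|X)\ge(\kappa-O(\sigma))n.$$

The constraint at $j$ gives $H(K,\hat Z)\le b'n+O(n)$. So (III~4) holds, and the machine halts.

### III.D.4) A Message Inaudible at the Interfered Receiver

Let the network be single-demand, and let $s$ be the only demander of $p\in\mathbb N_j$. Suppose that a transmitter holds $p$ but lacks some $m\in\mathbb A_s\setminus\mathbb A_j$. Designate it, and use the selection test.

- The signal of $p$ is $X$, with rate $2kqL$. Receiver $s$ sees $(K,X_S)$.
- The signal of $m$ is $K$, with rate $\kappa^*-O(q)$. Its demanders, which differ from $s$ and $j$, see $K^*$.
- The message of $j$ has an $h$-bit pad and rate $h-1-2\omega^*qL$. Receiver $j$ sees an $h$-bit hash of this pad and $W^*$. Other demanders see the pad.

Lemma III.6 gives achievability. Conversely, let $U$ consist of all messages except $p$ and $m$. Then $I(X;M_m|U)\le H(X|M_{-m})=O(n)$. So (III~8) gives the three inequalities of Lemma III.6, conditioned on $U$ and within the permitted errors. Hence the machine halts.

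*Proof of Theorem III.2)* Use the first case that applies.

1. A holder of some $p\in\mathbb N_j$ lacks a message of $\mathbb A_j$. Use III.D.1(a).
2. An interfering message has two demanders. Use III.D.2.
3. A message interferes at two receivers. Use III.D.3.
4. (S3) fails. The sets $\mathbb N_j$ are now disjoint, so III.D.1(b) applies.
5. (S1) fails. Two messages of $\mathbb N_j$ then have different demanders. Since case 1 does not apply, they have the same holders. Since cases 2 and 3 do not apply, each demander knows the other message. Use III.D.2.
6. (S2) fails. The missing message lies in $\mathbb A_{s_j}\setminus\mathbb A_j$. So the network is not fully connected, and it is single-demand. Use III.D.4.

These cases cover all non-simple topologies in the two classes, and every parameter is computable from the machine. An approximation algorithm would therefore decide the halting problem. ■

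## III.E) Consequences for the Basic Structures

***Corollary III.1)*** *No algorithm approximates the capacity regions of all discrete memoryless channels in any one of the following classes:*

1. *the CRC whose primary receiver knows the cognitive message;*
2. *the CIC with one-sided receiver side information;*
3. *the three-receiver private-message BC in which receiver 1 knows $M_2,M_3$ and receiver 2 knows $M_3$;*
4. *any single-demand topology without side information in which some $\mathbb N_j$ is nonempty, including the one-sided CIC;*
5. *the physically degraded CIC;*
6. *the CRC with a more capable primary receiver.*

*Proof of Corollary III.1)* In items 1 and 2, (S2) fails. In item 3, (S3) fails. In item 4, simplicity would force $s_j$ to hear the message of $j$ without suffering interference, which is impossible.

For items 5 and 6, use III.D.1(a) with $c=m$ on the fully connected topology. In the CRC, take $p$ to be the primary message. Give the demander of $p$ the output $Y_j$ as well, so that the channel is physically degraded. Since $H(Y_j^n|M_{-p})\le(b+o(L))n$, we still have $H(A|M_{-p})\ge(a-6b)n$. ■

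***Remarks III.1:***

1. The degraded CIC has a single-letter sum capacity [1, Cor. III.4], although its full region is uncomputable.
2. For a topology covered by the negative part of Theorem III.2, no inner or outer bound that can be evaluated to arbitrary precision is tight on all channels.
3. The superposition formula in [20, Th. 1] concerns a non-simple topology. Read as a statement about all channels, it conflicts with Theorem III.2, and already with the example of [9].

# CONCLUSION

Simple topologies have a computable single-letter capacity region, achieved by superposition coding. Among fully connected networks and single-demand networks, with arbitrary cognition and receiver side information, they are the only computable topologies. Our hard channels have very large alphabets, and the results say nothing about scalar Gaussian channels. For partially connected networks with several demands at one receiver, Theorem III.1 remains valid, but we do not claim that simplicity is necessary.

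# APPENDIX

➢ ***Proof of Lemma III.1***

Start from Theorem II.1. Add a generator prescribed to fix every pair, and generators $z_{u,1},z_{u,2},z_{u,3}$ for each $u\in\mathcal W$. Relations of length three define products and inverses. Use them to define new generators equal to each $u$ and each $u^{-1}z_{u,i}u$.

A label chooses a set in $\mathcal A$, and an index $i$ for each word $u$ outside that set. It prescribes "fix" for the words in the set. For every other $u$, it prescribes "fix" for $z_{u,i}$ and "swap" for $u^{-1}z_{u,i}u$.

Given an action in which all points pass, double each point into a pair. For each $u$, color the pairs that it moves with three colors so that each differs from its image. Let $z_{u,i}$ fix the pairs of color $i$ and swap the others. This gives a solution.

Conversely, the prescriptions for $z_{u,i}$ and its conjugate imply that $u$ moves the point. So a point passes unless a violation lies on one of boundedly many paths starting there. Each violation spoils $O(1)$ points, which gives $\lambda'$.

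Finally, replace each occurrence of a generator $g$ in a relation by a new generator $g''$. Add relations $gg'e'=1$ and $g'g''e''=1$, where $g',e',e''$ are new and $e',e''$ are prescribed to fix every pair. This ensures the graph condition and changes $\lambda'$ by a computable factor. ■

➢ ***Proof of Lemma III.2***

Write the error in the hypothesis as $\varepsilon^{13}N$. Draw $\theta\in[\varepsilon,2\varepsilon]$ and $\phi\in[0,\varepsilon]$ independently from rescaled copies of a fixed smooth bump density. Put $U=(\theta,\phi,\alpha^{[\theta]},\beta^{[\phi]})$. Then $I(U;\alpha,\beta)\le3\varepsilon N$. The joint density has second derivatives $O(\varepsilon^{-4})$, so (II~2) and integration by parts give

$$\sum_iH(\alpha_i|U)\ge N-O(\varepsilon N),\qquad\sum_{i\ne i'}I(\alpha_i;\alpha_{i'}|U)=O(\varepsilon^9N),\tag{A~1}$$

the same bounds for $\beta$, and

$$\sum_{i,j}I(\alpha_i;\beta_j|U)\ge N-O(\varepsilon N).\tag{A~2}$$

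Given a value of $U$, call a bit *frozen* if its entropy is at most $\varepsilon^2$. As $\theta$ grows, the conditional entropy of $\beta_j$ is a nonnegative supermartingale with drift $-\sum_iI(\alpha_i;\beta_j)/(1-\theta)$. After it first becomes frozen, its expected remaining decrease is at most $\varepsilon^2$. The density of $\theta$ is $O(1/\varepsilon)$. Arguing symmetrically for $\alpha$, we see that pairs with a frozen bit contribute $O(\varepsilon N)$ to (A~2).

An unfrozen bit, viewed as $\pm1$-valued, has variance at least $\varepsilon^4$. Let $\rho$ denote conditional correlation. By Pinsker's inequality and (A~1), the expected sum of $\rho^2$ over distinct unfrozen bits on the same side is $O(\varepsilon N)$. Apply Cauchy–Schwarz to sums of tensor squares of the standardized bits. For sets $P,P'$ of unfrozen bits on opposite sides, this gives

$$\mathbb E\sum_{P\times P'}\rho^2\le\sqrt{(\mathbb E|P|+O(\varepsilon N))(\mathbb E|P'|+O(\varepsilon N))}.\tag{A~3}$$

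Call an unfrozen bit *bad* if its mean exceeds $\varepsilon^{1/3}$ in absolute value, or if it has $|\rho|\ge1/2$ with another unfrozen bit on its side. By (A~1), there are $o(N)$ bad bits in expectation. Two bits satisfy $I\le\rho^2\log e$. So, by (A~3), bad bits contribute $o(N)$ to (A~2).

For two exactly balanced bits,

$$I=\sum_{k\ge1}\frac{\rho^{2k}\log e}{2k(2k-1)}\le\rho^2-\tfrac14\rho^2(1-\rho^2).$$

For the remaining, nearly balanced bits, this holds with an extra term $o(1)\rho^2$. Indeed, their joint density relative to the product law is $1+\rho\xi\xi'$, with standardized values $\xi,\xi'=\pm1+o(1)$, and $((1+x)\ln(1+x)-x)/x^2$ is uniformly continuous on $[-1,2]$.

Comparing (A~2) with (A~3), the remaining pairs satisfy

$$\mathbb E\sum\rho^2\ge N-o(N),\qquad\mathbb E\sum\rho^2(1-\rho^2)=o(N).$$

So, in expectation, $N-o(N)$ of them have $|\rho|=1-o(1)$. They form a matching, because two pairs with a common end would make their other ends bad. Complete this matching to $\pi_U$. Subadditivity gives $H(\beta+\pi_U\alpha|U)=o(N)$. ■

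➢ ***Proof of Lemma III.4***

Number the links $e_1,\dots,e_m$. The output $W$ shows each bit of $\alpha_{e_i}$ and $\beta_{e_i}$ with probability $\theta_i$, and each bit of every $D_w$ with probability $\delta=\theta_{m+1}$. Call the former vectors *pure* and the latter *mixed*.

For a set $J$ of these vectors, let $H(J)$ be its entropy. Let $P_J$ be its probability when whole vectors are selected independently with these densities. Let $r_J$ be its rank as a set of linear forms under the substitution $\beta=\alpha$. Put $\omega_0=\sum_JP_Jr_J$.

*Honest arrays.* The cells $(\alpha_w(\xi))_{w\text{ of }g}$, indexed by a generator $g$ and a point $\xi$, are independent. A pure bit involves one cell, and a mixed bit joins two. These edges form a covering of the generator graph in which all 3-cycles close. Hence each connected subgraph with at most three edges is a copy of its projection.

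The entropy $H(W)$ is the expected sum of the ranks of the components formed by the shown edges. Components with at least four edges contribute $O(\delta^4N)$. The others contribute the same as for identity permutations, up to $O(\delta^4N)$. Thus $H(W)\le(\omega_0+C\delta^4)N$.

*Lower bounds on $H(J)$.* Put

$$\eta_0=2dN-H(\alpha)-H(\beta),\qquad\eta_i=H(\alpha_{e_i}|\beta_{e_i})+H(\beta_{e_i}|\alpha_{e_i}).$$

Suppose $J$ is pure with largest index $i$. Keep one of its vectors of index $i$, and move all earlier vectors to the same side. By (II~3),

$$H(J)\ge r_JN-C\textstyle\sum_{i'<i}\eta_{i'}.\tag{A~4}$$

If $J$ has one, two or three mixed vectors, (A~4) holds with $i=m+1$. We use induction on their number. If they form a triangle, dropping one does not change $r_J$. Otherwise they form a forest. Take a leaf generator $g$, and write its mixed vector as $\zeta+\zeta'$, where $\zeta$ belongs to $g$.

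If, under $\beta=\alpha$, the form $\zeta$ lies in the span of the pure vectors of $J$ at $g$, replace the mixed vector by $\zeta'$. The rank is unchanged, and the entropy changes by $O(\sum\eta_i)$. If not, drop the mixed vector. The rank falls by at most one. By (II~3), the entropy falls by at least $N-O(\sum\eta_i)$, even given all wires of the other generators. This completes the induction.

*The gap.* By separate concavity, $G=H(W)-\sum_JP_JH(J)$ is nonnegative. Also $H(\alpha_{e_i},\beta_{e_i})\ge N+\eta_i/2-\eta_0$. Sets with at least four mixed vectors have total probability $O(\delta^4)$. For small decreasing densities, (A~4) therefore gives

$$H(W)+\tfrac12\eta_0-\omega_0N\ge G+(\tfrac12-C\theta_1)\eta_0+\sum_{i=1}^m\big(\tfrac14\theta_i^2-C\theta_{i+1}\big)\eta_i+\tfrac12\delta^3\sum_\Delta\big[H(D_\Delta)-2N\big]^+-C\delta^4N.$$

Take $C$ large, $\theta_1=1/(4C)$, and $\theta_{i+1}=\theta_i^2/(8C)$ for $i<m$. Choose $\delta$ last. If the left side is at most $2C\delta^4N$, then $G$, all $\eta_i$ and all brackets are $O(\delta N)$.

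As a function of the densities, $G$ is nonnegative and separately concave. Its value at density $1/2$ on $\alpha_{e_i},\beta_{e_i}$ and zero elsewhere is thus at most $G/\theta_i^2$. This gives

$$H(\alpha_{e_i}^{[1/2]},\beta_{e_i}^{[1/2]})\le\tfrac34N+O(\delta N).$$

For small $\delta$, this contradicts Lemma III.3. Take $\gamma=C\delta^4$ and $\omega=\omega_0+\gamma$. ■
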